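# Which Constraints Trap Continuous Optimization for Satisfiability Modulo Theories on Linear Real Arithmetic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous local search has recently been carried from Boolean satisfiability to satisfiability modulo theories (SMT) on linear real arithmetic. The solver FourierSMT replaces each atom by an error function of width $\sigma$, evaluates the Boolean skeleton of a constraint as if the atoms were independent, and anneals $\sigma$ toward zero. We ask when a single satisfiable constraint already has a local minimum that violates it, and we answer this for every skeleton. We assume that the literals are linear inequalities with distinct boundary hyperplanes and that the search runs over an affine subspace. Up to negating literals, exactly three families never have such a trap: clauses, parities and not-all-equal constraints. Annealing always drives the traps toward the solution set exactly for conjunctions of literals and for CNFs in which any two clauses clash in at least two variables. For these CNFs, with $k$ atoms and an unrestricted domain, all local minima lie within $2\sigma\sqrt{\ln 3k}$ of the solution set, and the leading constant is optimal. Every remaining skeleton, including every cardinality bound that is not a clause or a conjunction, has a satisfiable instance with a region that annealed gradient flow never leaves. Unless the skeleton forces two literals to be equal or opposite, the counterexamples need only one real variable.

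## Introduction

Continuous local search (CLS) solves a system of logical constraints by descending on a smooth objective. For Boolean satisfiability, the objective is a weighted sum of Walsh-Fourier expansions, evaluated directly, on decision diagrams, or on GPUs [2–4]. Constraints such as parity, not-all-equal and cardinality are handled natively, without translation into clauses. The method rests on multilinearity. A non-constant multilinear polynomial has no interior local minimum, and a local minimum on the cube can be rounded without loss [2]. Recent studies of the resulting dynamics work in this setting [5, 6].

Cen, Ebler and Fong extended CLS to SMT on linear real arithmetic (LRA) [1]. Their solver, FourierSMT, feeds Gaussian-smoothed atoms into the multilinear polynomial and gradually removes the smoothing. The inputs of the polynomial are now coupled through shared real variables, so the Boolean argument no longer applies. The optimality theorem of [1] concerns $\sigma=0$, and its proof moves only the propositional coordinates. It leaves open where descent in the real variables can stop when $\sigma>0$.

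The closest classification that we know is due to van Krieken et al. [7]. They study the probability that independent literals satisfy a constraint, with each literal's probability as a free parameter. They show that the associated loss is convex only for conjunctions of literals, and they describe its global minima through implicants. It is also classical that a sum of many losses on sigmoids of linear forms can have exponentially many local minima [8]. Neither result says which connectives create violating local minima on their own.

In this work, we classify all Boolean skeletons by this property, in the spirit of the dichotomy theorems for satisfiability and solution-space connectivity [9, 10]. We study one constraint over inequality atoms with distinct boundaries, on an affine domain. Three behaviours occur: traps are absent, traps exist but approach the solutions under annealing, or traps stay away from the solutions at every sufficiently small $\sigma$. The first class consists of clauses, parities and not-all-equal constraints. The second contains all other disjunctions of parities. The third contains the nontrivial cardinality constraints, which [1] benchmarks alongside parity and not-all-equal. We also determine the worst-case distance of the traps in the CNFs of the second class, and we derive a consequence for weighted formulas with many constraints.

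## Results

### Skeletons, Instances and Traps

A *skeleton* is a function $f:\{\pm1\}^k\to\{\pm1\}$ that depends on all of its $k\ge1$ arguments. As in [1], $-1$ means true. We write $V=f^{-1}(+1)$ for the set of violating patterns.

An *instance* of $f$ consists of $k$ rational inequality atoms on $\mathbb R^m$ and a rational affine subspace $D\subseteq\mathbb R^m$ of positive dimension. The subspace represents unit equalities, which FourierSMT enforces by projection. Atom $i$ has the signed distance function

$$\ell_i(y)=\frac{q_i^\top y-q_{i,0}}{\|q_i\|}.$$

Its value $\delta_i(y)$ is the sign of $\ell_i(y)$. On the boundary, the value depends on whether the inequality is strict. **Throughout, each $\ell_i$ is non-constant on $D$, and the $k$ zero sets in $D$ are distinct.**

The solution set is $\mathrm{Sol}=\{y\in D: f(\delta(y))=-1\}$. We call an instance *plain* if $D=\mathbb R$ and $m=1$, so that each atom compares one variable with a threshold. Propositional variables held at $\pm1$ merely restrict the skeleton, so we omit them.

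Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put

$$G(x)=\sum_{z\in V}\prod_{i=1}^k\Phi(z_ix_i),\qquad U_\sigma(b)=G\big(\ell(b)/\sigma\big)\quad(b\in D). \tag{1}$$

The term that FourierSMT computes on the decision diagram of the constraint is $2U_\sigma-1$.

**Definition 1 (Traps).** A *trap* is a local minimum of $U_\sigma$ on $D$, not necessarily strict, that is not a solution. A skeleton is *exact* if no satisfiable instance has a trap at any $\sigma>0$. It is *annealable* if, in every satisfiable instance, the supremum of the distances from traps to $\mathrm{Sol}$ tends to zero as $\sigma\to0$. The supremum is zero when there are no traps.

### The Classification

Two properties of a skeleton enter the answer.

**Definition 2 (Separated and tied skeletons).** A skeleton is *separated* if it has a CNF in which every two clauses contain opposite literals of at least two variables. It is *tied* if, for some $i\ne j$, the product $z_iz_j$ is constant on the satisfying patterns.

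Equivalently, $f$ is separated if no restriction to two variables is a conjunction of two literals (Lemma 1). Every disjunction of parities is separated, because its violating set is an affine subspace over $\mathbb F_2$. The skeletons of the non-overlap constraints in the scheduling and placement benchmarks of [1] are disjunctions of parities.

**Theorem 1 (Classification).** *Let $f$ be a skeleton.*

1. *$f$ is exact if and only if, up to negating literals, it is a clause, a parity or a not-all-equal constraint.*
2. *$f$ is annealable if and only if it is separated or is a conjunction of literals.*

*If $f$ is not tied, both equivalences remain true when only plain instances are allowed.*

The proof is assembled in Supplementary Note 6. Table I summarizes the result.

| Class | Skeletons | Worst-case traps |
|---|---|---|
| Exact | Clause, parity, not-all-equal | None |
| Annealable, not exact | All other separated skeletons, such as $z_1\vee(z_2\oplus z_3)$; conjunctions of at least two literals | Exist, within $O(\sigma)$ of $\mathrm{Sol}$ for each fixed instance |
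| Not annealable | All the rest, such as majority, or exactly-one with $k\ge3$ | Stay a fixed distance from $\mathrm{Sol}$ |

*Table I. The three classes, for satisfiable instances.*

The condition on ties cannot simply be dropped. A conjunction of two literals has no trap in a satisfiable plain instance, since its optimum, when it exists, is the midpoint of the two thresholds. It does have traps on more general domains.

### Annealing and Weight Adaptation

For separated skeletons, the effect of annealing can be quantified. Let $s_i\in(0,1]$ be the norm of the gradient of $\ell_i$ along $D$, and let $s=\min_i s_i$. Thus $s=1$ when $D=\mathbb R^m$. Define

$$r_\sigma=\frac{2\sigma}{s}\sqrt{\ln\frac{3k}{s}} .$$

**Theorem 2 (Localization).** *Every instance of a separated skeleton is satisfiable. If $b\in D$ has distance $\rho>r_\sigma$ from $\mathrm{Sol}$, then the Laplacian along $D$ satisfies*

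$$\sigma^2\Delta U_\sigma(b)\le-\frac{s^2}{2}\,\phi(\rho/\sigma). \tag{2}$$

*Hence every local minimum lies within $r_\sigma$ of $\mathrm{Sol}$.*

*Conversely, fix $\eta,\sigma>0$. For all large $k$ divisible by four, some plain instance of a separated skeleton has a trap at distance at least $(2-\eta)\sigma\sqrt{\ln k}$ from $\mathrm{Sol}$.*

The proof is in Supplementary Note 4. The bound depends on neither the dimension nor the number of clauses in the CNF. Because Eq. (2) is a differential inequality, it can be summed over a formula.

**Corollary 1 (Weighted formulas).** *Consider finitely many instances $c$ on a common domain $D$, each with at most $k$ atoms and with all $s_i\ge s$. Let $b$ be a local minimum of $\sum_c w_cU_{\sigma,c}$, where $w_c>0$. Let $A$ be any set of separated constraints whose individual solution sets have distances $\rho_c>r_\sigma$ from $b$. Then*

$$\sum_{c\in A}w_c\,\phi(\rho_c/\sigma)\le\frac{2k}{s^2}\sum_{c\notin A}w_c .$$

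The constraints in $A$ may conflict with one another, and no relation between their weights is required. At fixed $\sigma$, raising these weights relative to the others therefore eventually destroys the local minimum at $b$. This is the intended effect of the multiplicative weight update in [1].

### Persistent Traps

Outside the annealable class, a single constraint can confine the search.

**Theorem 3 (Persistence).** *Suppose that $f$ is neither separated nor a conjunction of literals, and let $\sigma_0>0$. There are a satisfiable instance on a line $D$ and a compact interval $J\subset D$, at positive distance from $\mathrm{Sol}$, with the following property. For every $\sigma\le\sigma_0$, the negative gradient of $U_\sigma$ points strictly into $J$ at both endpoints. If $f$ is not tied, the instance can be chosen plain.*

The proof is in Supplementary Note 5. The interval contains a trap for every $\sigma\le\sigma_0$. Gradient flow started in it cannot leave under any schedule in $(0,\sigma_0]$, and multiplying the constraint by a positive weight does not help.

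For $2\le r\le k-1$, the skeleton "at least $r$ of $k$ literals" is neither tied nor separated. The smallest example is

$$\text{at least two of}\quad y>2,\qquad y<-2,\qquad y>5 .$$

Its solution set is $(5,\infty)$, yet $[-1,1]$ confines gradient flow for all small $\sigma$. Near the origin, the objective mainly rewards making the first two atoms true together, which no real number does.

### The Role of Independence

In [1], Eq. (1) is identified with the true Gaussian probability

$$\widetilde U_\sigma(b)=\mathbb P_{y\sim\mathcal N(b,\sigma^2I_m)}\big[f(\delta(y))=+1\big].$$

The two agree when the normals are orthogonal, but not in general. For example, suppose that two boundaries pass through $b$ and their unit normals have inner product $\varrho$. Then $\mathbb E[\delta_1\delta_2]=\frac2\pi\arcsin\varrho$, whereas the product of the two expectations is zero.

The results above concern $U_\sigma$, the function that the algorithm evaluates. Replacing it by $\widetilde U_\sigma$ changes the picture in both directions.

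**Proposition 1 (True Gaussian smoothing).**

1. *For every skeleton other than a clause, some satisfiable instance has a violating local minimum of $\widetilde U_\sigma$ on $D$ for some $\sigma$.*
2. *If $D=\mathbb R^m$ and $\mathrm{Sol}$ has positive volume, then, for any skeleton, all local minima of $\widetilde U_\sigma$ lie within $\sigma\sqrt m$ of $\mathrm{Sol}$.*

The second part is the usual heat-kernel argument, included for comparison. It shows that the persistent trap in the example above is caused by treating the atoms as independent. The first part shows that the same treatment is what makes parity and not-all-equal exact on all affine domains. The proof is in Supplementary Note 6.

## Discussion

We determined which Boolean skeletons can trap the FourierSMT objective of a single constraint. The answer is a property of the truth table. Annealability is decided by the two-variable restrictions, with conjunctions as the only exception. Exactness singles out three familiar connectives, although we assumed no symmetry of the skeleton.

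This distinction is hidden in the uniform treatment of hybrid constraints. Native parity and not-all-equal constraints introduce no trap of their own. Native cardinality constraints can, even when the formula has one real variable.

The results have three limits. They are worst-case statements about landscapes, and they give no bound on running time. Different constraints can still create traps together, and Corollary 1 is our only result on such interactions. Finally, unit inequalities make the domain a polyhedron. Our upper bounds then apply to minima in the relative interiors of positive-dimensional faces on which the standing assumptions hold, with distances measured in the affine hull of the face.

## Methods

### Normalization and Lifting

Negating literal $i$ amounts to replacing $\ell_i$ by $-\ell_i$. We use this freely to make a chosen pattern equal to the all-ones vector $\mathbf 1$. Multiplying all offsets and $\sigma$ by the same positive factor only rescales the landscape.

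Any non-constant rational affine functions $\ell_1(t),\dots,\ell_k(t)$ with distinct zeros can be realized by an instance. Take the coordinate atoms $y_i\le0$ in $\mathbb R^k$ and the line $D=\{(\ell_1(t),\dots,\ell_k(t)):t\in\mathbb R\}$. We call this the *lifted* instance. It is the standard slack-variable form of LRA [11]. Its normals are orthogonal, so $U_\sigma=\widetilde U_\sigma$.

### Gaussian Estimates

Write $\psi=2\Phi-1$ and $\kappa=\sqrt{2/\pi}$. We use the standard facts

$$-1<(\ln\Phi)''<0,\qquad(\ln\Phi)'(0)=\kappa,\qquad(\ln\Phi)''(0)=-\kappa^2 .$$

For $x\ge1$, we have $\phi(x)/(2x)\le\Phi(-x)\le\phi(x)/x$, and $\Phi(-x)\sim\phi(x)/x$ as $x\to\infty$. For $x\ge0$, we have $\Phi(-x)\le\frac12e^{-x^2/2}$.

If $Z$ is standard Gaussian in $\mathbb R^k$, then $G(x)=\mathbb P[\operatorname{sgn}(x+Z)\in V]$. Differentiating the density shows that, for bounded measurable $h$,

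$$\partial_v^2\,\mathbb E\,h(x+Z)=\mathbb E\big[h(x+Z)\big((v\cdot Z)^2-\|v\|^2\big)\big]. \tag{3}$$

## Supplementary Note 1: Faces of the Cube

This note collects the combinatorial facts used in Theorems 1–3. We use "face" and "subcube" interchangeably. A *bad square* is a two-dimensional face with exactly one satisfying pattern.

**Lemma 1.** *The following are equivalent: $f$ is separated; every connected component of $V$ in the cube graph is a subcube; there is no bad square.*

*Proof.* A clause is violated on a subcube. The Hamming distance between two such subcubes is the number of variables in which the clauses clash. This gives the first equivalence.

The three violating points of a bad square are connected, and any subcube containing them contains the fourth point. So the second condition implies the third.

Suppose that there is no bad square, and let $C\subseteq V$ be a maximal subcube. Suppose that a point of $V\setminus C$ is adjacent to $C$ in direction $i$. Completing squares along the edges of $C$ shows that the whole translate of $C$ in direction $i$ lies in $V$. This contradicts maximality, so $C$ is a component. ∎

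**Lemma 2.** *If $f$ is neither separated nor a conjunction of literals, there are a bad square with solution $z^*$ and a solution $z'$ that differs from $z^*$ in at least one of the two free coordinates of the square.*

*Proof.* Take any bad square. If no such $z'$ exists, a free coordinate $i$ of the square is constant on all solutions.

Let $F$ be the smallest subcube containing all solutions. Since $f$ is not a conjunction, some edge of $F$, in a direction $j\neq i$, joins a solution $z^*$ to a violating pattern. The square through $z^*$ in directions $i,j$ is bad. By minimality of $F$, some solution differs from $z^*$ in coordinate $j$. ∎

**Lemma 3.** *Let $f$ be separated, and let $b\in D$ violate an instance of $f$. Let $I$ be the set of coordinates fixed by the component $C$ of $V$ that contains $\delta(b)$. Then*

$$\operatorname{dist}(b,\mathrm{Sol})=\min_{i\in I}|\ell_i(b)|/s_i .$$

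*In particular, the instance is satisfiable.*

*Proof.* The set $I$ is nonempty because $f$ is non-constant. Call the minimum $r$. A point at distance less than $r$ has the same signs on $I$ as $b$, so it violates the constraint.

Now let $B\subset D$ be an open ball around $b$ of radius greater than $r$. Since the hyperplanes are distinct, the open chambers meeting $B$ are connected by crossings of one hyperplane at a time.

If $B$ contains no solution, the patterns of these chambers all lie in one component $C'$ of $V$. The hyperplane of a coordinate fixed by $C'$ cannot meet $B$. Hence $\delta(b)\in C'$, and $C'=C$. But the hyperplane of some $i\in I$ does meet $B$, a contradiction. ∎

In the next lemma, we identify the cube with $\mathbb F_2^k$. The statement is close to the standard reductions for non-affine relations [12] and may be folklore.

**Lemma 4.** *If $V$ is not affine, a minimal face on which $V$ is nonempty and non-affine contains exactly three points of $V$.*

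*Proof.* Restrict to such a face. No coordinate is constant on $V$, and each facet meets $V$ in an affine set.

Suppose that a facet $\{z_i=c\}$ meets $V$ in a set $A$ of at least four points. A coordinate $j$ that is non-constant on $A$ cuts it into two cosets of a subspace $H\neq0$. Each set $V\cap\{z_j=e\}$ is affine, and its part with $z_i=c$ is a coset of $H$. Its other part is therefore empty or a coset of $H$. Thus $V$ is invariant under $H$.

Choose $0\ne h\in H$ and a coordinate $l$ that $h$ flips. Then $V=(V\cap\{z_l=c\})+\{0,h\}$ is affine, a contradiction.

Every facet therefore has at most two points of $V$, and $|V|\le4$. If $|V|=4$, each coordinate splits $V$ evenly. The four points then sum to zero and form an affine set. Sets of one or two points are also affine, so $|V|=3$. ∎

## Supplementary Note 2: The Three Exact Families

This note proves sufficiency in Theorem 1(1). The main step is the following inequality, which controls the not-all-equal constraint.

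**Lemma 5.** *If $r_1,\dots,r_k\ge1$ and $Y=\prod_i r_i$, then*

$$\sum_i\frac{(r_i-1)^2}{Y+r_i^2}\le\frac{(Y-1)^2}{Y(Y+1)} .$$

*Proof.* Put $g(r)=(r-1)^2/(Y+r^2)$. It suffices to show that $g(a)+g(b)\le g(ab)$ whenever $a,b\ge1$ and $ab\le Y$.

After multiplication by $Y+a^2b^2$, the right side is independent of $Y$ and the left side is non-increasing in $Y$. We may therefore take $Y=ab$. Then

$$g(a)+g(b)=1+\frac1{ab}-\frac4{a+b},\qquad g(ab)=1+\frac1{ab}-\frac4{ab+1}.$$

The claim follows from $a+b\le ab+1$. ∎

**Proposition 2.** *Clauses, parities and not-all-equal constraints are exact.*

*Proof.* Write $x=\ell(b)/\sigma$. As $b$ ranges over $D$, the point $x$ ranges over an affine subspace of $\mathbb R^k$. No coordinate is constant on this subspace, so it has a direction $v$ with all $v_i\ne0$.

**Clause.** Here $G=\prod_i\Phi(x_i)$, and $\partial_v^2\ln G<0$ everywhere. There is no local minimum.

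**Parity.** Here $G=\frac12\big(1+\prod_i\psi(x_i)\big)$. Where the product is positive, its logarithm has negative second derivative along $v$, since $(\ln|\psi|)''<0$ away from zero. Where the product vanishes, it takes negative values arbitrarily nearby, because the hyperplanes are distinct. At a local minimum the product is therefore negative, and $b$ is a solution.

**Not-all-equal.** Here $k\ge2$ and $G=\prod_i\Phi(x_i)+\prod_i\Phi(-x_i)$. Suppose that $b$ is a trap. By symmetry, assume that all $x_i\ge0$. Set

$$r_i=\frac{\Phi(x_i)}{\Phi(-x_i)},\qquad Y=\prod_ir_i,\qquad u_i=\frac{v_i\phi(x_i)}{\Phi(x_i)},\qquad a=\sum_iu_i .$$

The condition $\partial_vG=0$ reads $\sum_ir_iu_i=Ya$. Using it, we obtain

$$\frac{\partial_v^2G}{\prod_i\Phi(x_i)}=\underbrace{(1+Y)a^2-\frac1Y\sum_i(Y+r_i^2)u_i^2}_{Q}\;-\;\sum_ix_iv_i^2\,\frac{\phi(x_i)}{\Phi(x_i)}\Big(1-\frac{r_i}{Y}\Big). \tag{4}$$

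The last sum is nonnegative.

Suppose first that $Y>1$. Cauchy–Schwarz and Lemma 5 give

$$(Y-1)^2a^2=\Big(\sum_i(r_i-1)u_i\Big)^2\le\frac{(Y-1)^2}{Y(Y+1)}\sum_{i:\,r_i>1}(Y+r_i^2)u_i^2 .$$

Hence $Q\le0$, with strict inequality if some $x_i=0$. If no $x_i$ is zero, then every $r_i<Y$, and the last sum in Eq. (4) is positive. In both cases $\partial_v^2G<0$, a contradiction.

If $Y=1$, then $x=0$ and all the hyperplanes pass through $b$. They are distinct, so the space of available directions has dimension at least two. It contains a direction $v\ne0$ with $\sum_iv_i=0$. For this direction, Eq. (4) equals $-2\sum_iu_i^2<0$, again a contradiction. ∎

## Supplementary Note 3: Traps in All Other Separated Skeletons

This note proves necessity in Theorem 1(1) for separated skeletons, using only plain instances.

A *dip* is a segment with direction $v\in\{\pm1\}^k$, contained in the closed orthant of some $z\in V$, on which $G$ is smaller at an interior point than at both endpoints. A point of an open violating orthant with $\partial_vG=0<\partial_v^2G$ gives a dip. A dip of the restriction of $f$ to a face extends to a dip of $f$: make the remaining coordinates sufficiently large, with the signs prescribed by the face.

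**Lemma 6.** *If a separated skeleton has a dip, then for every $\sigma>0$ it has a satisfiable plain instance with a trap.*

*Proof.* Let $x^0+tv$ be the line of the dip. The strict inequalities survive small translations. We can thus assume that the segment lies in the open orthant, and that the functions $\ell_i(y)=\sigma x_i^0+v_iy$ have distinct rational zeros. The minimum over the segment is then a trap. The instance is satisfiable by Lemma 3. ∎

We treat affine and non-affine violating sets separately. The first case uses the familiar fact that binary maximum-distance-separable codes are trivial [13], in a form that we prove directly.

**Lemma 7.** *If $V$ is affine and $f$ is not one of the three exact families, then $f$ has a dip.*

*Proof.* Assume $\mathbf 1\in V$. Let $W$ be the $\mathbb F_2$-space of sets $T\subseteq[k]$ such that $\prod_{i\in T}z_i=1$ on $V$. Then

$$G(x)=\frac1{|W|}\sum_{T\in W}\prod_{i\in T}\psi(x_i).$$

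Every coordinate occurs in some $T\in W$, because $f$ depends on it.

Choose a systematic basis $T_a=\{a\}\cup M_a$ of $W$, indexed by $a\in A$, where $M_a\subseteq B=[k]\setminus A$. If $B=\emptyset$, then $f$ is a clause. If all $M_a=B$, then $f$ is a parity when $|A|=1$ and not-all-equal when $|B|=1$.

In every other case there are disjoint nonempty sets $T_0\in W$ and $J$ such that $J$ meets every member of $W$ in an even number of elements:

- If $j\in B\setminus M_a$ for some $a$, take $T_0=T_a$ and $J=\{j\}\cup\{a':j\in M_{a'}\}$.
- Otherwise all $M_a=B$ and $|A|,|B|\ge2$. Take $T_0$ to be two elements of $A$, and $J$ to be two elements of $B$.

For $0\le t\le1$, set $x_i=t$ on $J$ and $x_i=R-t$ off $J$, with $R>1$. Terms that meet $J$ are $O(t^2)$. The other terms are non-increasing, and the term $T_0$ has negative derivative. Thus $G$ decreases at $t=0$.

As $R\to\infty$, the function tends to $|W|^{-1}\sum_T\psi(t)^{|T\cap J|}$, which is strictly larger at $t=1$ than at $t=0$. For large $R$, the segment is a dip. ∎

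**Lemma 8.** *If $f$ is separated and $V$ is not affine, then $f$ has a dip.*

*Proof.* Restrict to the face in Lemma 4, and let $k$ now denote its dimension. Then $V=\{z^1,z^2,z^3\}$, and no coordinate is constant on $V$.

Let $I_j$ be the set of coordinates in which $z^j$ differs from both other points. Order the points so that the sizes of $I_1,I_2,I_3$ are $\alpha\ge\beta\ge\gamma$. We have $\beta\ge1$, and $(\alpha,\beta,\gamma)\ne(1,1,0)$ because there is no bad square. Normalize $z^1=\mathbf 1$. On the three blocks, we then have $z^2=(-,-,+)$ and $z^3=(-,+,-)$.

For $v\in\{\pm1\}^k$, put

$$G_j=\prod_i\Phi(z^j_ix_i),\qquad L_j=\kappa^{-1}\partial_v\ln G_j,\qquad K_j=-\kappa^{-2}\partial_v^2\ln G_j .$$

Then

$$\partial_vG=\kappa\sum_jG_jL_j,\qquad\partial_v^2G=\kappa^2\sum_jG_j(L_j^2-K_j). \tag{5}$$

At the origin, $G_j=2^{-k}$, $L_j=z^j\cdot v$ and $K_j=k$. Four cases cover all possibilities.

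**Case 1: $\alpha>\beta+\gamma$.** Take $v=\mathbf 1$. At the origin, $\sum_jL_j=\beta+\gamma-\alpha<0$. Also $G(t\mathbf 1)\to1>G(0)$ as $t\to\infty$. The ray contains a dip.

**Case 2: $2\le\alpha\le\beta+\gamma$ and $k$ is even.** Take $v=+1$ on $I_1\cup I_2$, and choose signs on $I_3$ with sum $\alpha-\beta$. At the origin,

$$(L_1,L_2,L_3)=(2\alpha,\,-2\beta,\,2\beta-2\alpha).$$

These numbers sum to zero, and $\sum_jL_j^2\ge6\alpha^2>9\alpha\ge3k$. Hence $\partial_vG=0<\partial_v^2G$ there. Moreover,

$$\partial_i\partial_vG(0)=2^{-k}\kappa^2\Big(\sum_jz^j_iL_j-3v_i\Big)\ne0,$$

because the expression in parentheses is odd.

Near the origin, $\{\partial_vG=0\}$ is thus a smooth hypersurface whose normal has no zero entry. Its tangent hyperplane meets all open orthants except two opposite ones. The hypersurface therefore enters one of the three open violating orthants arbitrarily close to the origin. This gives a dip.

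**Case 3: $2\le\alpha\le\beta+\gamma$ and $k$ is odd.** Take $v=+1$ on $I_1\cup I_2$, and choose signs on $I_3$ with sum $\alpha-1-\beta$. This is possible because the sum lies in $[-1,\gamma]$, has the parity of $\gamma$, and $\gamma\ge1$.

Consider the point equal to $\xi\ge0$ on $I_1$ and to zero elsewhere. Put

$$\theta=\frac{\Phi(-\xi)}{\Phi(\xi)}\le1,\qquad h=\frac{\phi(\xi)}{\kappa\Phi(\xi)},\qquad e=2\beta-\alpha+1\ge2 .$$

Log-concavity of $\Phi$ gives $h/\theta\ge1$. We have $G_2=G_3=\theta^\alpha G_1$ and

$$L_1=\alpha h+\alpha-1,\qquad L_2=-\alpha h/\theta-e,\qquad L_3=-\alpha h/\theta+e .$$

Consequently,

$$\partial_vG=\kappa G_1\big[\alpha-1+\alpha h(1-2\theta^{\alpha-1})\big].$$

The bracket equals $-1$ at $\xi=0$ and tends to $\alpha-1>0$. At each of its zeros, $\theta^{\alpha-1}>\frac12$ and $\alpha h\ge\alpha-1$. At such a zero,

$$L_1^2\ge4(\alpha-1)^2,\qquad\tfrac12(L_2^2+L_3^2)\ge\alpha^2+e^2,\qquad K_j\le k-\alpha+\tfrac\pi2\alpha\le k+0.6\alpha .$$

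If $\alpha\ge3$, both lower bounds exceed $3.6\alpha\ge K_j$, so Eq. (5) gives $\partial_v^2G>0$. If $\alpha=2$, the sizes are $(2,2,1)$, with $e=3$ and $\theta>\frac12$. Then

$$\frac{\partial_v^2G}{\kappa^2G_1}\ge(4-6.2)+\tfrac12(13-6.2)>0 .$$

Finally, replace the zero coordinates by a small $\zeta>0$. The sign change of $\partial_vG$ persists on a fixed compact interval of $\xi$. As $\zeta\to0$, the resulting zeros accumulate only at the zeros just considered. For small $\zeta$, we obtain a point of the open positive orthant with $\partial_vG=0<\partial_v^2G$.

**Case 4: $(\alpha,\beta,\gamma)=(1,1,1)$.** With $p_i=\Phi(x_i)$,

$$G=p_1p_2p_3+(1-p_1)(p_2+p_3-2p_2p_3).$$

Let $\Phi(\xi)=\frac23$, so that $0<\xi<\frac12$, and take $v=(1,1,-1)$. At every point $(\zeta,\xi,\xi)$, we have $\partial G/\partial p_1=0$ and $\partial G/\partial p_2=\partial G/\partial p_3$. Hence $\partial_vG=0$. At $\zeta=0$,

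$$\partial_v^2G=\phi(\xi)\big(\phi(\xi)-\xi/3\big)>0,$$

since $\phi(\xi)>\phi(\frac12)>\frac13$. A small $\zeta>0$ gives a dip. ∎

## Supplementary Note 4: Localization

This note proves Theorem 2 and Corollary 1. In a separated skeleton, flipping exactly one coordinate of a violated clause always satisfies the constraint. Far from the solutions, these single flips dominate the Laplacian.

*Proof of Theorem 2, upper bound.* Satisfiability follows from Lemma 3. Let $I$ be as in that lemma, and normalize the component to be $\{z:z_i=+1\text{ for }i\in I\}$. With $x=\ell(b)/\sigma$, the lemma gives

$$x_i\ge R:=2\sqrt{\ln(3k/s)}>1\qquad(i\in I).$$

For $i\in I$, put $\epsilon_i=\Phi(-x_i)$ and $\mu_i=x_i\phi(x_i)\ge\epsilon_i$. Let $\epsilon=\sum_I\epsilon_i$ and $M=\sum_I\mu_i$. Then

$$\epsilon\le M,\qquad\epsilon\le\tfrac k2e^{-R^2/2}=\frac{s^2}{18k}. \tag{6}$$

Let $N$ count the events $E_i=\{x_i+Z_i<0\}$, $i\in I$, that occur. The pattern of $x+Z$ is violating if $N=0$ and satisfying if $N=1$. Its satisfaction indicator is therefore $N-h(x+Z)$, where $h$ is a function of the pattern and $0\le h\le N(N-1)$. By Eq. (3),

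$$-\partial_v^2G\ge\sum_{i\in I}v_i^2\mu_i-\sum_{\substack{i,j\in I\\ i\ne j}}\mathbb E\big[\mathbb 1_{E_i}\mathbb 1_{E_j}(v\cdot Z)^2\big].$$

We have $\mathbb E[\mathbb 1_{E_i}Z_i^2]=\mu_i+\epsilon_i\le2\mu_i$. The coordinates other than $i,j$ are independent of both events and have mean zero. Each expectation above is thus at most

$$\epsilon_i\epsilon_j\|v\|^2+4\epsilon_jv_i^2\mu_i+4\epsilon_iv_j^2\mu_j .$$

It follows that

$$-\partial_v^2G\ge(1-8\epsilon)\sum_{i\in I}v_i^2\mu_i-\epsilon^2\|v\|^2 .$$

Sum over the images $v$, under the linear part of $\ell$, of an orthonormal basis of the directions of $D$. The values $v_i^2$ sum to $s_i^2\in[s^2,1]$. Using Eq. (6),

$$-\sigma^2\Delta U_\sigma(b)\ge(1-8\epsilon)s^2M-k\epsilon^2\ge\Big(1-\frac8{18}-\frac1{18}\Big)s^2M=\frac{s^2M}{2}.$$

The index attaining the minimum in Lemma 3 has $1\le x_i\le\rho/\sigma$. Hence $M\ge\phi(\rho/\sigma)$, which proves Eq. (2). The Laplacian is nonnegative at a local minimum, so no local minimum has $\rho>r_\sigma$. ∎

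*Proof of Theorem 2, lower bound.* By scaling, take $\sigma=1$. We may assume $0<\eta<1$. Let $k=4n$, and split the coordinates into sets $I$ and $J$ of size $2n$. Define

$$B=\Big\{z\in\{\pm1\}^J:\ \prod_jz_j=1,\ \Big(\sum_jz_j\Big)^2>2n\Big\}.$$

A pattern is violating if it has no minus sign in $I$, or if it has exactly two minus signs in $I$ and its $J$-part lies in $B$. The patterns of the second kind are isolated points of $V$, so the skeleton is separated. For large $n$, it depends on every coordinate.

Let $R=(2-\eta/2)\sqrt{\ln n}$. Temporarily allowing repeated thresholds, take $\ell_i=R+t$ on half of $I$, $\ell_i=R-t$ on the other half, and $\ell_j=t$ on $J$. Then

$$U_1(t)=p_0(t)+p_2(t)\,\omega(t).$$

Here $p_r$ is the probability of exactly $r$ minus signs in $I$, and $\omega$ is the probability of $B$. All three functions are even.

Let $S=\sum_Jz_j$ for uniform $z$. Conditioned on even parity, $S/\sqrt{2n}$ still converges to a standard normal, because the first $2n-1$ signs remain independent and uniform. Therefore, for an absolute $c>0$ and large $n$,

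$$\omega''(0)=\kappa^2\,\mathbb E\big[\mathbb 1_B(S^2-2n)\big]\ge cn .$$

Put $\lambda=2n\Phi(-R)$. Since $2<(2-\eta/2)^2<4$, we have $\lambda\to0$ and $n\lambda/R^2\to\infty$. Also $p_2(0)=(\frac12+o(1))\lambda^2$.

Each $p_r$ is multilinear in the flip probabilities. Its first partial derivatives are bounded by $1$, and its mixed second partial derivatives by $2$. Hence

$$|p_r''(0)|\le2nR\phi(R)+2\big(2n\phi(R)\big)^2=O(\lambda R^2).$$

It follows that $U_1'(0)=0$ and $U_1''(0)\ge(\frac c2-o(1))n\lambda^2-O(\lambda R^2)>0$.

This nondegenerate minimum survives an arbitrarily small perturbation to distinct rational thresholds. Its distance from $\mathrm{Sol}$ is then as close to $R$ as we wish, and $R>(2-\eta)\sqrt{\ln k}$ for large $n$. ∎

*Proof of Corollary 1.* The upper-bound proof uses only that $k$ bounds the number of atoms from above and $s$ bounds the slopes from below. Thus Eq. (2) holds for each $c\in A$. For any other constraint, Eq. (3) with the indicator of violation gives $\sigma^2\Delta U_{\sigma,c}\le\sum_is_i^2\le k$. The weighted sum of the Laplacians is nonnegative at $b$, and the claim follows. ∎

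## Supplementary Note 5: Persistence and Conjunctions

This note treats the skeletons that are not separated. A bad square produces a persistent trap, provided that a solution can be placed elsewhere on the line. Conjunctions are the only case in which this fails.

*Proof of Theorem 3.* Take a bad square with free coordinates $1,2$, and normalize its solution to $\mathbf 1$. Set

$$\ell_1(t)=t-2,\qquad\ell_2(t)=-t-2 .$$

We choose a second solution $z'$ and the remaining atoms in one of two ways.

- **If $f$ is not tied**, some solution has $z'_1z'_2=-1$. After exchanging the two coordinates, assume $(z'_1,z'_2)=(+1,-1)$. For $l\ge3$, take $\ell_l=t_l+z'_lt$ with distinct rationals $t_l\in[5,6)$. The instance is plain, and its pattern for $t>6$ is $z'$.
- **In general**, choose the square and $z'$ by Lemma 2, and assume $z'_2=-1$. For $l\ge3$, take $\ell_l=8(t_l+z'_lt)$ with distinct rationals $t_l\in(\frac32,2)$, and use the lifted instance. The pattern $z'$ occurs just below $t=2$ if $z'_1=-1$, and above $t=2$ otherwise.

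In both constructions the instance is satisfiable. On $|t|\le\frac32$, the pattern is the violating corner $(-1,-1,+1,\dots,+1)$. On $|t|\le1$, we have $\ell_l\ge4$ for every $l\ge3$.

Put $p_i=\Phi(\ell_i/\sigma)$ for $i=1,2$, and $\epsilon_l=\Phi(-\ell_l/\sigma)$ for $l\ge3$. The difference $1-U_\sigma-p_1p_2$ is a fixed multilinear polynomial in these quantities. It vanishes when all $\epsilon_l=0$, because the square is bad. Each of its monomials thus contains some $\epsilon_l$, and its derivative on $[-1,1]$ is $O(\sigma^{-1}e^{-8/\sigma^2})$.

On the other hand,

$$(p_1p_2)'(1)=\frac{\phi(1/\sigma)\Phi(-3/\sigma)-\Phi(-1/\sigma)\phi(3/\sigma)}{\sigma}=-\frac{1+o(1)}{3\pi}\,e^{-5/\sigma^2},$$

and $p_1p_2$ is even. Hence $U_\sigma'(-1)<0<U_\sigma'(1)$ for all sufficiently small $\sigma$. Scaling the offsets by a large rational factor extends this range to $(0,\sigma_0]$. ∎

**Proposition 3.** *A conjunction of literals is annealable. If $k\ge2$, it is not exact.*

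*Proof.* Normalize the satisfying pattern to $\mathbf 1$. Then $1-U_\sigma=\prod_i\Phi(\ell_i/\sigma)$ is positive and log-concave, so each local minimum $b$ of $U_\sigma$ is global.

At a solution, the product is at least $2^{-k}$. Every factor at $b$ is therefore at least $2^{-k}$, which gives $\ell_i(b)\ge-\sigma\sqrt{2k}$.

Since $\mathrm{Sol}$ is nonempty, its closure is the polyhedron $P=\{y\in D:\ell_i(y)\ge0\text{ for all }i\}$. Hoffman's theorem [14] provides a constant $H$, depending only on the system, such that

$$\operatorname{dist}(y,P)\le H\max_i\max\{0,-\ell_i(y)\}\qquad(y\in D).$$

Thus $\operatorname{dist}(b,\mathrm{Sol})\le H\sigma\sqrt{2k}$.

For $k\ge2$, take $\sigma=1$ and lift $\ell_1=2t$, $\ell_2=\tau-t$ and $\ell_j=t+j$ for $j\ge3$. When $\tau=0$, the logarithmic derivative of the product at $t=0$ is at least $\kappa$. For small rational $\tau>0$, it is therefore still positive at $t=\tau$. The product tends to zero at both ends of the line, so it has a maximizer, and by log-concavity the maximizer exceeds $\tau$. This point violates the second atom, while every $t\in(0,\tau)$ is a solution. ∎

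## Supplementary Note 6: Remaining Proofs

This note completes the proofs of the statements in the main text.

*Proof of Theorem 1.* The three families are exact by Proposition 2. Every other separated skeleton has a satisfiable plain instance with a trap, by Lemmas 6–8. A skeleton that is not separated is either a conjunction of at least two literals or is covered by Theorem 3. It is not exact in either case. This proves part 1.

Separated skeletons are annealable by Theorem 2, and conjunctions are annealable by Proposition 3. Theorem 3 excludes all others. This proves part 2.

A conjunction of at least two literals is tied. For a skeleton that is not tied, all the counterexamples just used can therefore be chosen plain. ∎

*Proof of Proposition 1.* For a skeleton that is not exact, our counterexamples lie on lines. Their lifted versions satisfy $\widetilde U_\sigma=U_\sigma$. It remains to treat parity and not-all-equal with $k\ge2$, normalized so that $\mathbf 1\in V$, and $V=\{\pm\mathbf 1\}$ in the second case.

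Take $\sigma=1$ and the independent normals $q_1=e_1$ and $q_i=e_1+\eta e_i$, $i\ge2$, in $\mathbb R^k$. The vector $x=\ell(b)$ ranges over all of $\mathbb R^k$. As $\eta\to0$, the true violation probability converges pointwise in $x$ to

$$G^*(x)=\mathbb P\big[\operatorname{sgn}(x+Z_1\mathbf 1)\in V\big].$$

For not-all-equal, consider $x(t)=(1+t,1+2t,\dots,1+2t)$ with $t\ge0$. Then

$$G^*(x(t))=1-\Phi(1+2t)+\Phi(1+t).$$

For parity, take $x(t)=(1+t,1+2t,R,\dots,R)$. The same formula holds up to an error of at most $\Phi(-R)$.

The right side equals $1$ at $t=0$, is smaller at $t=1$, and tends to $1$. For large $R$ and small rational $\eta$, we obtain a segment in the open positive orthant on which $\widetilde U_1$ is smaller at an interior point than at both endpoints.

Perturb its line to a rational line $D$ that crosses the $k$ hyperplanes at distinct points. The minimum over the perturbed segment is a violating local minimum, and the instance is satisfiable by Lemma 3. This proves part 1.

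For part 2, the function $1-\widetilde U_\sigma$ is the convolution of the indicator of $\mathrm{Sol}$ with the Gaussian density $g_\sigma$. We have

$$\Delta g_\sigma(u)=\sigma^{-4}\big(\|u\|^2-m\sigma^2\big)g_\sigma(u).$$

Hence $\Delta\widetilde U_\sigma(b)<0$ whenever $\operatorname{dist}(b,\mathrm{Sol})>\sigma\sqrt m$, and no such point is a local minimum. ∎
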